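# On the Preciseness Criterion of (Omega-)Regular Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to compute the closure of a transducer, or a set of reachable states, is to guess it by extrapolating a few iterates and then to check the guess. Legay and Wolper proved that the extrapolation of an incrementally growing sequence of minimal finite-word or weak Büchi automata contains no spurious word, provided that a certain equality between counter languages holds. Their proof introduces an infinite sequence of intermediate automata and relates the extrapolation, and its counter, to each of them. We prove the same theorem, for transitive closures and for reachable sets, without this sequence. For finite words, it suffices to consider a spurious word of least counter value. For infinite words, one must also know that every accepted word has a counter value, which we derive from a short observation on residual languages.

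## 1. Introduction

In (ω-)regular model checking, the states of a system are words and its transition relation is given by a transducer $T$. The objects to be computed are the closure $T^*$ and the set $T^*(A)$ of states reachable from a set $A$. They need not be regular, so general methods can only be partial.

The method of Boigelot, Legay and Wolper [2, 3], developed in full by Legay and Wolper [7], samples the iterates of $T$, looks for a group of states that is added from one sample to the next, and inserts transitions that allow this group to be repeated. The resulting automaton is only a guess. The difficult part of validating it is to show that it is *precise*, that is, contained in the intended closure. To this end, the new transitions are made to increment a counter. One then tests that each word, with its counter value, either comes from the last sample or can be obtained from words with smaller values. The main result of [7] states that this test guarantees preciseness. It appears as Theorem 9.5 for $T^*$ and as Theorem 9.10 for $T^*(A)$.

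The proof in [7] first gives the counter a meaning. It defines an infinite sequence of automata with more and more copies of the repeated group. It then relies on the facts that the guess accepts the union of their languages and that counter values correspond to positions in this sequence. The test is translated into a condition on the sequence, and an induction along the sequence concludes.

Our observation is that the counter does not need a meaning. The test already says that a spurious word with a counter value yields another one with a smaller value. The only thing to know about the extrapolation is thus that each word it accepts has some value. This is obvious for finite words. For infinite words, it holds because an accepting run that increments the counter ends up in a part of the automaton that has zero weights and cannot be left.

**Structure of the paper.** Sections 2 and 3 fix the notation for automata and counters. Sections 4 and 5 recall the increments and the extrapolation of [7], and prove the one property of each that we need. Section 6 proves the main result. Section 7 discusses earlier work and Section 8 concludes. The whole argument consists of the proofs of Lemma 4.2, Proposition 5.1 and Theorems 6.1 and 6.2. Only definitions are taken from [7], whose statements we cite by their numbers in the arXiv version.

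## 2. Background on Automata Theory

Automata read either finite words or infinite words. In the second case, a run is accepting if it visits accepting states infinitely often (Büchi acceptance). A Büchi automaton is *weak* if none of its strongly connected components mixes accepting and nonaccepting states. We write $L(A)$ for the language of $A$. The *language of a state* is the set of words accepted from that state.

### 2.1 Residuals

For a finite word $u$ and a language $K$, let $u^{-1}K=\{w\mid uw\in K\}$. For an automaton $A$, put
$$\mathrm{Res}(A)=\{u^{-1}L(A)\mid u \text{ a finite word}\}\cup\{\emptyset\}.$$
Since $a^{-1}(u^{-1}K)=(ua)^{-1}K$ for each letter $a$, we have
$$K\in \mathrm{Res}(A)\ \Longrightarrow\ a^{-1}K\in \mathrm{Res}(A). \tag{1}$$

As in [7], minimal automata are deterministic and have a partial transition function. We only use that each of their states is reachable and has a nonempty language. In such an automaton $A$, a word $u$ leads to a state exactly when $u^{-1}L(A)\neq\emptyset$, and $u^{-1}L(A)$ is then the language of that state. The nonempty members of $\mathrm{Res}(A)$ are therefore the languages of the states of $A$.

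(For complete minimal automata, omit $\{\emptyset\}$ from the definition of $\mathrm{Res}$ and the word "nonempty" throughout. We also disregard the trivial case of a sample with an empty language. The last sample and its extrapolation are then empty too.)

### 2.2 Transducers

A *transducer* is an automaton over $\Sigma^2$. We identify a word over $\Sigma^2$ with a pair of words over $\Sigma$, so that a transducer defines a relation. We write $w=w'\circ w''$ if $w''=(x,y)$, $w'=(y,z)$ and $w=(x,z)$ for some $x,y,z$.

The language $L(T^*)$ is the union of the powers $L(T^i)$, $i\ge 0$, and it is closed under $\circ$. The language $L(T^*(A))$ is the union of the iterates $L(T^i(A))$, $i\geq 0$, and it is closed under taking images by $T$.

## 3. Counter Automata

A *counter automaton* $M$ with $d$ counters is an automaton whose transitions carry weights in $\mathbb N^d$. The weights play no role in acceptance. An accepted word $w$ has *value* $\mathbf v\in\mathbb N^d$ if the weights along some accepting run on $w$ add up to $\mathbf v$. The *counter language* $\mathcal L(M)$ is the set of these pairs $(w,\mathbf v)$. A word may have several values. An infinite run provides a value only if finitely many of its weights are nonzero.

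The criterion is written with the following operations [7, Section 3]. Only their effect on counter languages matters here.

- $M\cap_c N$ has the tuples $(w,\mathbf v,\mathbf v')$ with $(w,\mathbf v)\in\mathcal L(M)$ and $(w,\mathbf v')\in\mathcal L(N)$.
- $M\circ_c N$ has the tuples $(w'\circ w'',\mathbf v',\mathbf v'')$ with $(w',\mathbf v')\in\mathcal L(M)$ and $(w'',\mathbf v'')\in\mathcal L(N)$.
- $T(M)$ has the pairs $(w,\mathbf v)$ such that $(w',w)\in L(T)$ for some $(w',\mathbf v)\in\mathcal L(M)$.
- $M^{c_1>c_2}$ keeps the tuples in which counter $c_1$ exceeds counter $c_2$, and $M^{c_1>\{c_2,c_3\}}$ those in which it exceeds both $c_2$ and $c_3$.
- $\pi_{\neq c_2}$ and $\pi_{\neq\{c_2,c_3\}}$ erase the named counters.

## 4. Increments

Let $B$ and $C$ be minimal automata, both finite-word or both weak Büchi. A state of $B$ and a state of $C$ are *forward equivalent* if they have the same language. They are *backward equivalent* if the same words lead to them.

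**Definition 4.1** ([7, Definitions 7.3 and 7.4]). The automaton $C$ is *incrementally larger* than $B$ if each state of $B$ is forward or backward equivalent to a state of $C$. In this case, let $Q_b$ be the set of states of $B$ that are forward equivalent to no state of $C$. The states of $C$ fall into three parts:

- the *head* $Q_H$ consists of those that are backward equivalent to a state of $Q_b$;
- the *tail* $Q_T$ consists of those outside $Q_H$ that are forward equivalent to a state of $B$;
- the *increment* $I_0$ consists of the others.

This definition is not symmetric in $B$ and $C$, but the tail has a symmetric description.

**Lemma 4.2.** *Let $C$ be incrementally larger than $B$, and let $u$ lead $C$ to a state $q$. Then $q\in Q_T$ if and only if*
$$u^{-1}L(B)\in\mathrm{Res}(C)\quad\text{and}\quad u^{-1}L(C)\in\mathrm{Res}(B). \tag{2}$$
*Consequently, no transition of $C$ leaves $Q_T$.*

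*Proof.* Each state of $Q_b$ is backward equivalent to a state of $C$, and $C$ is deterministic. Hence $q\in Q_H$ if and only if $u$ leads $B$ into $Q_b$. The latter means that $u^{-1}L(B)$ is nonempty and is not the language of a state of $C$, that is, $u^{-1}L(B)\notin\mathrm{Res}(C)$. The first condition in (2) thus says that $q\notin Q_H$. The second says that $q$ is forward equivalent to a state of $B$. This proves the equivalence.

Every state of $Q_T$ is reached by some word $u$, and by (1) both conditions pass from $u$ to $ua$. This proves the last claim. ∎

A sequence $S_0,\dots,S_k$ of minimal automata, with $k\ge1$, is *incrementally growing* if each one is incrementally larger than its predecessor, and each increment after the first is the image of the previous one under backward equivalence [7, Definition 7.5].

From now on, $B=S_{k-1}$ and $C=S_k$. The extrapolation of [7] is defined from the *growing decomposition* of $C$. This consists of $Q_H$, $I_0$, and a partition of $Q_T$ into sets $I_1,\dots,I_{k-1}$, inherited from the earlier increments, and a remainder. The sets $I_0,\dots,I_{k-1}$ come with bijections between them. For $q\in I_j$, we write $q[\ell]$ for the corresponding state of $I_\ell$. All that we shall use about this decomposition is that $I_1,\dots,I_{k-1}$ are parts of the tail.

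## 5. Extrapolation Algorithms

We recall how a one-counter automaton $E_c$ is built from $C$. Forgetting its weights gives the *extrapolation* $E$. Both constructions start from $C_c$, which is $C$ with weight $0$ on every transition. In [7], the automata $C$, $C_c$, $E$ and $E_c$ are called $A^{e_0}$, $A_c^{e_0}$, $A^{e_*}$ and $A_c^{e_*}$, with $T$ in place of $A$ for transducers.

### 5.1 Finite-word Automata

For each transition $(q,a,q')$ of $C$ with $q\in Q_H\cup I_0$ and $q'\in I_j$, $j\ge1$, and for each $0\le \ell<j$, add the transition $(q,a,q'[\ell])$ with weight $j-\ell$. This is the construction of [7, Propositions 8.1 and 8.3].

### 5.2 Weak Büchi Automata

The construction of [7, Propositions 8.6 and 8.9] has two steps.

1. Add a set $\hat I=\{\hat q\mid q\in I_0\}$ of new, nonaccepting states. For each transition $(q,a,q')$ of $C$ with $q\in I_0$, add $(\hat q,a,\hat{q'})$ if $q'\in I_0$, and add $(\hat q,a,q')$ if $q'\in Q_T$. These transitions have weight $0$.
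2. Take each transition $(q,a,q')$ of $C$ with $q\in Q_H\cup I_0$ and $q'\in I_j$, $j\geq1$, and each $0\le\ell<j$. Let $r=q'[\ell]$ if $\ell\ge1$, and let $r$ be the copy of $q'[0]$ in $\hat I$ if $\ell=0$. Add $(q,a,r)$ and, if $q\in I_0$, also $(\hat q,a,r)$. These transitions have weight $j-\ell$.

Note that every added transition starts outside $Q_T$ and ends in $\hat I\cup Q_T$.

**Proposition 5.1.** *In both constructions, every word $w\in L(E)$ has a value: $(w,n)\in\mathcal L(E_c)$ for some $n\in\mathbb N$.*

*Proof.* For finite words there is nothing to prove. Consider an accepting run on an infinite word. If it takes no added transition, its weights are all $0$. Otherwise, it enters $\hat I\cup Q_T$. From $\hat I$ one can only move to $\hat I\cup Q_T$, and $\hat I$ has no accepting state, so the run reaches $Q_T$. The transitions starting in $Q_T$ are those of $C_c$. By Lemma 4.2 the run stays in $Q_T$, and all its remaining weights are $0$. ∎

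**Remark 5.2.** For infinite words, [7] defines counter languages only for weak automata that are *run-bounded*, meaning that all weights inside accepting components are $0$. The automaton $E_c$ is of this kind. Indeed, no transition goes backwards in the list $Q_H\cup I_0,\ \hat I,\ Q_T$. Each component therefore either lies in $\hat I$ and is nonaccepting, or uses only transitions of the weak automaton $C_c$. Our $\mathcal L(E_c)$ is thus the counter language of [7].

## 6. Preciseness

Below, $E_{c_1},E_{c_2},E_{c_3}$ are copies of $E_c$ whose counters are named $c_1,c_2,c_3$. Both theorems hold for finite-word automata and for weak Büchi automata.

### 6.1 Transitive Closure of a Transducer

**Theorem 6.1** ([7, Theorem 9.5]). *Let $T$ be a transducer and let $C$ be the last element of an incrementally growing sequence of powers of $T$. Let $E$, $E_c$ and $C_c$ be built from the growing decomposition of $C$ as in Section 5. If*
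$$\mathcal L\Big(\pi_{\neq\{c_2,c_3\}}\big[(E_{c_1}\cap_c(E_{c_2}\circ_c E_{c_3}))^{c_1>\{c_2,c_3\}}\big]\Big)=\mathcal L(E_c)\setminus\mathcal L(C_c), \tag{3}$$
*then $L(E)\subseteq L(T^*)$.*

*Proof.* Suppose not. By Proposition 5.1, there is a pair $(w,n)\in\mathcal L(E_c)$ with $w\notin L(T^*)$. Choose one with $n$ least.

Since $C$ is a power of $T$, we have $w\notin L(C)$, so $(w,n)$ belongs to the right-hand side of (3). It therefore belongs to the left-hand side, which means that $w=w'\circ w''$ for some $(w',n'),(w'',n'')\in\mathcal L(E_c)$ with $n',n''<n$. By the choice of $n$, both $w'$ and $w''$ are in $L(T^*)$. Hence so is $w$, a contradiction. ∎

### 6.2 Reachable Sets

**Theorem 6.2** ([7, Theorem 9.10]). *Let $T$ be a transducer, let $A$ be an automaton, and let $C$ be the last element of an incrementally growing sequence of iterates $T^i(A)$. Let $E$, $E_c$ and $C_c$ be built from the growing decomposition of $C$ as in Section 5. If*
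$$\mathcal L\Big(\pi_{\neq c_2}\big[(E_{c_1}\cap_c T(E_{c_2}))^{c_1>c_2}\big]\Big)=\mathcal L(E_c)\setminus\mathcal L(C_c), \tag{4}$$
*then $L(E)\subseteq L(T^*(A))$.*

*Proof.* If not, Proposition 5.1 lets us choose $(w,n)\in\mathcal L(E_c)$ with $w\notin L(T^*(A))$ and $n$ least. Again $w\notin L(C)$. By (4), $w$ is an image by $T$ of a word $w'$ that has a value $n'<n$. Then $w'\in L(T^*(A))$, and so $w\in L(T^*(A))$, a contradiction. ∎

**Remark 6.3.** The two proofs use nothing about $E_c$ except that each accepted word has a value. They therefore apply to every one-counter automaton on finite words, and to every run-bounded weak one on infinite words. They also remain valid if the left-hand side of (3) or (4) is replaced by a subset. This is what the implementation of [7] does when it bounds the differences between counters.

The next example shows that the existence of values cannot be dispensed with.

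**Example 6.4.** Let $C=A$ accept only $b^\omega$, and let $T$ consist of the identity and the pairs $(a^nb^\omega,a^{n+1}b^\omega)$. Take a counter automaton with two accepting states $p$ and $q$, where $p$ is initial. Give it a loop on $p$ with label $a$ and weight $1$, and transitions from $p$ to $q$ and from $q$ to $q$ with label $b$ and weight $0$.

Its counter language is $\{(a^nb^\omega,n)\mid n\geq0\}$, so (4) holds with this automaton in the role of $E_c$. Yet it accepts the unreachable word $a^\omega$, which has no value and thus escapes the test. By Proposition 5.1, the construction of Section 5.2 never produces such an automaton.

## 7. A Brief Comparison with Other Works

The extrapolation, the criterion, and the idea of reducing a word to words that use fewer increments are due to Boigelot, Legay and Wolper [2, 3, 7]. So is the nonaccepting copy of the increment. The method is surveyed in [6]. Our detailed comparison is with the text of [7], where the proof passes through an *extrapolated sequence* $A^{e_0},A^{e_1},\dots$ in five steps.

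1. The sequence is specified by means of communication equivalence and communication stability (Definitions 7.6 and 7.8).
2. The language $L(E)$ is identified with $\bigcup_i L(A^{e_i})$ (Propositions 8.1 and 8.6).
3. A word of value $i$ is shown to belong to $L(A^{e_i})$, and a word of $L(A^{e_i})$ to have a value at most $i$ (Propositions 8.3 and 8.9).
4. The test is converted into a condition on the sequence (Lemmas 9.4 and 9.9).
5. An induction on $i$ concludes (Theorems 9.3 and 9.8).

Steps 2 and 3 carry the weight of that proof. They require simulations in both directions between the runs of $E_c$ and those of every $A^{e_i}$, and [7] gives the constructions while leaving most of this verification to the reader. Here, steps 1 to 4 disappear, and the induction of step 5 is made on the counter itself.

What takes their place is nothing for finite words, and Lemma 4.2 with Proposition 5.1 for infinite words. These two statements also establish run-boundedness, which is asserted in [7, Proposition 8.9]. We do not need the hypothesis that $C$ is the origin of an extrapolated sequence, nor the reflexivity of $T$. We know of no earlier proof that avoids the sequence. We do not reprove steps 2 and 3, which remain useful for explaining why $E$ is a sensible guess.

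Descent along a ranking is a classical argument, familiar from Floyd's termination proofs [4], and residuals are the standard tool of Myhill–Nerode theory. In regular model checking, Fribourg and Olsén [5] and Bouajjani and Touili [1] certify that a guess is exact by combining a fixpoint equation with well-foundedness of the transition relation. Vardhan, Sen, Viswanathan and Agha [8] annotate states with witnesses for a similar purpose. Our proof shows that the criterion of [7] belongs to the same family, with the well-founded order supplied by the weights of the guess.

## 8. Conclusion and Future Work

The preciseness theorem of Legay and Wolper rests on two facts: every word accepted by the extrapolation has a counter value, and these values cannot decrease forever. It does not depend on the counter measuring a number of increments. On finite words, any assignment of natural weights to any candidate automaton thus gives a sound test. It would be interesting to know whether searching for such weights can certify correct guesses on which the test fails with the weights of Section 5.
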